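# Weights that Restore Pontryagin's Maximum Principle for the Heat Equation with Zero Endpoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the heat equation controlled from a subdomain $\omega$ of $\Omega$, the finite codimensionality condition fails. The general theory therefore does not decide whether the maximum principle holds in the LQ problem with a fixed endpoint. We show that, for the endpoint zero, the answer depends on the time regularity of the weights in the cost. If $\omega\Subset\Omega$ is smooth, every initial state admits a smooth positive control weight for which the maximum principle holds. If the $k$-th time derivatives of the weights are bounded by $L^{k+1}k!(\log(e+k))^{\gamma k}$ with $\gamma\le1$, it fails for every initial state that does not vanish outside $\overline\omega$. The value $\gamma=1$ is sharp for smooth $\omega\Subset\Omega$ in dimension one, and for concentric balls in every dimension.

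**Résumé.** Nous étudions le principe du maximum pour le problème LQ de l'équation de la chaleur avec état final nul. Si $\omega\Subset\Omega$ est régulier, toute donnée initiale admet un poids régulier et positif pour lequel ce principe est vrai. Pour des poids appartenant en temps à la classe de Denjoy d'indice $\gamma\le1$, il est faux dès que la donnée initiale n'est pas nulle hors de $\overline\omega$. Ce seuil est optimal pour $\omega\Subset\Omega$ régulier en dimension un, et pour des boules concentriques.

## 1. Introduction

The existence of a multiplier for an endpoint constraint is a basic question in the optimal control of distributed systems. In this Note, we study how it depends on the cost in an example where the standard sufficient condition fails.

Let $\Omega\subset\mathbb R^N$ be a bounded domain with smooth boundary, $\omega\subset\Omega$ a nonempty open set and $T>0$. Write $Q=\Omega\times(0,T)$ and $Q_\omega=\omega\times(0,T)$. Denote by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ the norm and inner product of $L^2(\Omega)$, and by $S(z)=e^{z\Delta}$, $\operatorname{Re}z\ge0$, the Dirichlet heat semigroup. All equations in $Q$ carry the Dirichlet condition and are understood in the mild sense. Given $y^0\in L^2(\Omega)$, consider the problem of minimizing
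$$
J(u)=\frac12\int_Q\big(\alpha y^2+\chi_\omega\beta u^2\big)\,dx\,dt
$$
over $u\in L^2(Q_\omega)$, subject to
$$
y_t-\Delta y=\chi_\omega u\ \text{ in }Q,\qquad y(0)=y^0,\qquad y(T)=0. \tag{1}
$$
By *weights* we always mean $\alpha\in L^\infty(Q)$ and $\beta\in L^\infty(Q_\omega)$ with $\alpha\ge0$ and $\operatorname{ess\,inf}\beta>0$. The heat equation can be steered to zero in any time, from any nonempty open set, by a control of $L^2$-norm at most $C\|y^0\|$ ([4, 7]). Hence there is a unique optimal pair $(\bar u,\bar y)$.

We first recall the form that the maximum principle takes here.

**Definition 1.1.** The *maximum principle holds* for $(y^0,\alpha,\beta)$ if there are $\psi^0\le0$ and $\varphi\in C([0,T];L^2(\Omega))$, not both zero, such that
$$
\varphi_t+\Delta\varphi=-\psi^0\alpha\bar y\ \text{ in }Q,\qquad \psi^0\beta\bar u+\varphi=0\ \text{ in }Q_\omega .
$$

Unique continuation excludes $\psi^0=0$, so we may take $\psi^0=-1$. The maximum principle then says that
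$$
y_t-\Delta y=\chi_\omega\beta^{-1}\varphi,\qquad \varphi_t+\Delta\varphi=\alpha y\qquad\text{in }Q \tag{2}
$$
has a solution in $C([0,T];L^2(\Omega))^2$ with $y(0)=y^0$ and $y(T)=0$. Conversely, by convexity, any such solution gives the optimal pair.

We measure time regularity in Denjoy's scale.

**Definition 1.2.** For $\gamma\ge0$, the class $\mathcal D_\gamma$ consists of the functions $f\in C^\infty([0,T];L^\infty)$ such that, for some $L\geq 1$,
$$
\|\partial_t^kf(t)\|_{L^\infty}\le L^{k+1}k!\,(\log(e+k))^{\gamma k},\qquad k\ge0,\quad t\in[0,T].
$$

Thus $\mathcal D_0$ consists of the functions analytic in time. The numbers $m_k=(\log(e+k))^{\gamma k}$ satisfy $m_jm_{k-j}\le m_k$. By Leibniz's rule, $\mathcal D_\gamma$ is therefore an algebra, and it contains $1/f$ whenever $f\in\mathcal D_\gamma$ and $|f|$ is bounded below. By the Denjoy–Carleman theorem, it contains nonnegative bump functions of $t$ with arbitrarily small support exactly when $\gamma>1$ ([6]).

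The classical route to the maximum principle under endpoint constraints is the finite codimensionality condition ([3, 8]). Liu, Lü and Zhang identified it with finite codimensional exact controllability, and proved that it never holds for (1) ([9, Proposition 3.2]; see also [10]). This condition is only sufficient, and it does not involve $\alpha$ or $\beta$. It is thus natural to ask for which weights, if any, the maximum principle holds nevertheless.

The closest earlier results that we know are negative, and are due to Micu and Zuazua ([12, 13]). They treat the boundary control of minimal $L^2$-norm in one dimension. For a dense set of initial states, they show that the terminal adjoint datum belongs to no Sobolev space of negative order. One usually avoids this difficulty by allowing generalized adjoint states, as in [14], or by using weights that blow up at time $T$, as in [4]. Here the weights are bounded and the adjoint state is a classical one. Our positive result solves an inverse optimal control problem in the spirit of Kalman [5].

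The results are stated in Section 2 and illustrated in Section 3. Sections 4 and 5 contain the proofs.

## 2. Main results

The first result shows that a smooth weight can restore the maximum principle.

**Theorem 2.1.** *Assume that $\omega\Subset\Omega$ has smooth boundary. Let $T>0$ and $y^0\in L^2(\Omega)$.*

**(1)** *There is a positive $\beta\in C^\infty(\overline{Q_\omega})$ such that the maximum principle holds for $(y^0,0,\beta)$, with $\varphi(T)\in C_c^\infty(\Omega)$.*

**(2)** *Suppose moreover that $N=1$, or that $\Omega$ and $\omega$ are concentric balls. For every $\gamma>1$, there is a positive $\beta\in C^\infty(\overline{Q_\omega})\cap\mathcal D_\gamma$ such that the maximum principle holds for $(y^0,0,\beta)$, with $\varphi(T)$ a finite sum of Dirichlet eigenfunctions.*

The second result is an obstruction. It requires no regularity of $\omega$, and none of the weights in $x$.

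**Theorem 2.2.** *Let the weights $\alpha,\beta$ belong to $\mathcal D_1$, and let $O$ be a connected component of $\Omega\setminus\overline\omega$. If $(y,\varphi)\in C([0,T];L^2(\Omega))^2$ solves (2) and $y(T)=0$ in $O$, then $y=0$ in $O\times[0,T]$.*

*In particular, the maximum principle fails for $(y^0,\alpha,\beta)$ whenever $y^0$ does not vanish almost everywhere in $\Omega\setminus\overline\omega$.*

Together they give the following characterization.

**Theorem 2.3.** *Let $\Omega$ and $\omega$ be as in Theorem 2.1(2), and let $\gamma\ge0$. Suppose that $y^0$ does not vanish almost everywhere in $\Omega\setminus\overline\omega$. Then these statements are equivalent:*

**(1)** *The maximum principle holds for $(y^0,\alpha,\beta)$ for some weights $\alpha,\beta\in\mathcal D_\gamma$;*

**(2)** *It holds for $(y^0,0,\beta)$ for some positive $\beta\in C^\infty(\overline{Q_\omega})\cap\mathcal D_\gamma$;*

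**(3)** $\gamma>1$.

The weight in Theorem 2.1 depends on $y^0$, and we do not know whether one weight can serve all initial states. For general $\omega$ in dimension $N\ge2$, we do not locate the exact threshold between $\mathcal D_1$ and $C^\infty$.

## 3. Two examples

In this section, $\Omega=(0,\pi)$, $\omega=(0,\pi/2)$, $\alpha=0$ and $\beta_*(t)=e^{10(t-T)}$. Put
$$
y_*^0=-(e^{9T}-e^T)\,\chi_\omega\sin x\cos^2x .
$$
The first example shows that the restriction on $y^0$ in Theorem 2.2 cannot be removed, even for an entire weight.

**Proposition 3.1.** *The maximum principle holds for $(y^0_*,0,\beta_*)$.*

*Proof.* With $s=T-t$, set
$$
y=-(e^{9s}-e^s)\chi_\omega\sin x\cos^2x,\qquad \varphi=2(e^{-s}\sin x+e^{-9s}\sin3x).
$$
The function $\sin x\cos^2x=(\sin x+\sin3x)/4$ has a double zero at $\pi/2$. Hence $y(t)\in H^2\cap H^1_0$, and differentiation gives $y_t-y_{xx}=\chi_\omega e^{10s}\varphi$. Also $\varphi_t+\varphi_{xx}=0$, $y(0)=y_*^0$ and $y(T)=0$. ∎

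The second example shows that a small change of the weight may suffice to restore the maximum principle.

**Proposition 3.2.** *Let $y^1\in L^2(\Omega)$ be nonzero in $L^2(\pi/2,\pi)$. For all small $\varepsilon>0$, the maximum principle fails for $(y_*^0+\varepsilon y^1,0,\beta_*)$. It holds for $(y_*^0+\varepsilon y^1,0,\beta_\varepsilon)$, with weights $\beta_\varepsilon$ that converge to $\beta_*$ in $C^\infty(\overline{Q_\omega})$.*

*Proof.* The first claim follows from Theorem 2.2. The adjoint state above equals $2e^{-9s}\sin x\,(e^{8s}-1+4\cos^2x)$, which is positive in $Q_\omega$. By Lemma 4.1 below, some $v\in C_c^\infty(Q_\omega)$ steers $y^1$ to zero. Take $\beta_\varepsilon^{-1}=\beta_*^{-1}+\varepsilon v/\varphi$. ∎

## 4. Proof of Theorem 2.1

We choose the adjoint state $\varphi$ first, and then look for a null control $b\varphi$ with $b>0$. Three lemmas are needed. Throughout this section, $\gamma>1$ is fixed.

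The first lemma combines a standard cutoff argument (cf. [1]) with a convolution in time.

**Lemma 4.1.** *Let $0\le T_1<T$, let $B\Subset\omega$ be a ball and let $I\Subset(T_1,T)$ be an open interval. There is $C>0$ such that every $z\in L^2(\Omega)$, given at time $T_1$, is steered to zero at time $T$ by some $v\in C_c^\infty(B\times I)\cap\mathcal D_\gamma$ with $\|v\|_{L^\infty}\le C\|z\|$.*

*Proof.* Take a ball $B_0\Subset B$ and an interval $I_0\Subset I$. Let $\hat y$ start from $z$ and vanish after $I_0$, with a control supported in $\overline{B_0\times I_0}$ and of $L^2$-norm at most $C\|z\|$. Let $y^f=S(t-T_1)z$. Choose a smooth $\theta(t)$ equal to $1$ before $I_0$ and to $0$ after $I_0$. Choose also $\xi\in C_c^\infty(B)$ equal to $1$ near $\overline{B_0}$.

With $p=\hat y-\theta y^f$, the trajectory $y=(1-\xi)p+\theta y^f$ goes from $z$ to zero under the control
$$
v_0=\xi\theta'y^f+2\nabla\xi\cdot\nabla p+p\Delta\xi .
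$$
By interior regularity, $v_0$ is smooth and $\|v_0\|_{L^\infty}\le C\|z\|$. Its support lies in $\operatorname{supp}\xi\times\overline{I_0}$.

Let $\varrho\ge0$ be an even bump function of integral one and small support, satisfying the bounds of $\mathcal D_\gamma$. Then $m(\lambda)=\int\varrho(\sigma)e^{\lambda\sigma}d\sigma\ge1$. Apply the preceding construction to $m(-\Delta)^{-1}z$, whose norm is at most $\|z\|$. The time convolution $\varrho*y$ equals $S(t-T_1)z$ just before $I$, and vanishes after $I$. Thus $v=\varrho*v_0$ has the required properties. ∎

The next lemma constructs the last part of the optimal trajectory, which is supported in $\overline\omega$. From now on $\omega\Subset\Omega$ is smooth, $\partial_n$ is its normal derivative, and $s=T-t$.

**Lemma 4.2.** *Let $w$ belong to $C_c^\infty(\Omega)$ or be a finite sum of eigenfunctions, and assume that*
$$
w=\partial_nw=\Delta^2w=\partial_n\Delta^2w=0\quad\text{on }\partial\omega, \tag{3}
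$$
$$
w>0\ \text{ in }\omega,\qquad \Delta w>0\ \text{ on }\partial\omega . \tag{4}
$$
*Put $\Phi(s)=S(s)w$. There are $\delta>0$ and $Z,b\in C^\infty(\overline\omega\times[0,\delta])$, with $b>0$, such that*
$$
Z_s+\Delta Z=b\Phi,\qquad Z(\cdot,0)=0,\qquad Z=\partial_nZ=0\ \text{ on }\partial\omega\times[0,\delta].
$$
*If $w$ is a finite sum of eigenfunctions, $b$ is holomorphic in $s$ near $[0,\delta]$, with values in $L^\infty(\omega)$.*

*Proof.* Extend $\Phi$ smoothly to $s<0$, using its entire extension if $w$ is a finite sum. Let $d$ be the signed distance to $\partial\omega$. We write $h=O(d^j)$ if $h/d^j$ is smooth near $\partial\omega$.

On $\partial\omega\times\{0\}$ we have $\Phi=0$ and $\Phi_s=\Delta w>0$. Near this set, the zeros of $\Phi$ thus form a smooth graph $s=\vartheta(x)$. By (3), $\vartheta=-d^2\kappa$ with $\kappa$ smooth and equal to $1/2$ on $\partial\omega$. Hence $\vartheta|\nabla\vartheta|^2$ is $d^4$ times a nonvanishing smooth function. Taylor's formula gives
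$$
0=\Phi(x,\vartheta)=w+\vartheta\Delta w+\tfrac12\vartheta^2\Delta^2w+O(d^6).
$$
Since $\Delta^2w=O(d^2)$, it follows that
$$
h:=-\frac{w+\vartheta\Delta w}{2\vartheta|\nabla\vartheta|^2}=O(d^2).
$$
Multiply $h$ by a cutoff equal to $1$ near $\partial\omega$, with support so close to $\partial\omega$ that $w+h\vartheta^2>0$ in $\omega$. Set
$$
Z=sw+h\,s(s-\vartheta)^2,\qquad G=Z_s+\Delta Z .
$$
Then $Z$ has the required initial and boundary values, and $G(\cdot,0)=w+h\vartheta^2$. For $x$ near $\partial\omega$,
$$
G(x,\vartheta(x))=w+\vartheta\Delta w+2h\vartheta|\nabla\vartheta|^2=0 .
$$
Consequently, near $\partial\omega\times\{0\}$,
$$
b:=\frac G\Phi=\frac{\int_0^1G_s(x,\vartheta+\tau(s-\vartheta))\,d\tau}{\int_0^1\Phi_s(x,\vartheta+\tau(s-\vartheta))\,d\tau}.
$$
Both integrals equal $\Delta w$ on $\partial\omega\times\{0\}$, so $b$ is smooth and positive near that set. On $\omega\times\{0\}$, both $G$ and $\Phi$ are positive. Compactness now gives $\delta$. When $\Phi$ is entire in $s$, the same formulas show that $b$ is holomorphic for small $|s|$, uniformly in $x$. ∎

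The third lemma gives solutions that are determined by their signs. The analogous question for harmonic functions with a common zero set is studied in [11].

**Lemma 4.3.** *Let $x_0\in\omega$ and $0\le s_1<s_0<T$. Let $\Phi$ and $\Psi$ be real solutions of the Dirichlet heat equation for $s\ge s_1$. Assume that*
$$
\Phi(x_0+X,s_0)=X_1^2\cdots X_N^2+O(|X|^{2N+1})\quad\text{as }X\to0. \tag{5}
$$
*If $\Phi\Psi\ge0$ in $\omega\times(s_1,T)$, then $\Psi=c\Phi$ for some $c\ge0$.*

*Proof.* Choose $c$ so that $V=\Psi-c\Phi$ satisfies $\partial_1^2\cdots\partial_N^2V(x_0,s_0)=0$. The function $\Phi$ changes sign at each of its regular zeros. Hence $\Psi$ and $V$ vanish at all such zeros in $\omega\times(s_1,T)$.

Suppose that $V\ne0$. By backward uniqueness and spatial analyticity, $V(\cdot,s_0)$ has a finite vanishing order $k$ at $x_0$. Let $\sum_{|\nu|=k}c_\nu X^\nu$ be its leading term. Since $V_s=\Delta V$, Taylor's formula gives, in $C^1_{\rm loc}$ as $\varepsilon\to0$,
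$$
\varepsilon^{-k}V(x_0+\varepsilon X,s_0+\varepsilon^2\sigma)\longrightarrow q(X,\sigma)=\sum_{|\nu|=k}c_\nu e^{\sigma\Delta}X^\nu .
$$
Likewise,
$$
\varepsilon^{-2N}\Phi(x_0+\varepsilon X,s_0+\varepsilon^2\sigma)\longrightarrow p(X,\sigma)=\prod_{i=1}^N(X_i^2+2\sigma).
$$
By the implicit function theorem, every regular zero of $p$ is a limit of regular zeros of the rescaled $\Phi$, and so is a zero of $q$. The regular zeros of $p$ are dense in each surface $X_i^2+2\sigma=0$. Thus $q$ vanishes on all these surfaces.

Take $\sigma=-1/2$ and $X_i=1$. In terms of the Hermite polynomials $H_j(X)=e^{-\partial_X^2/2}X^j$, we get
$$
\sum_{|\nu|=k}c_\nu H_{\nu_i}(1)\prod_{j\ne i}H_{\nu_j}(X_j)=0 .
$$
The products in this sum are linearly independent. Hence $c_\nu H_{\nu_i}(1)=0$ for all $\nu$ and $i$.

We claim that $H_j(1)\ne0$ for $j\ne2$. This is clear for $j=0,1$. For $j\ge3$, let $\ell\ge3$ be the odd one among $j$ and $j-1$. We have
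$$
H_j(1)=\sum_{0\le m\le j/2}(-1)^m\frac{j(j-1)\cdots(j-2m+1)}{2^m\,m!},
$$
and all terms are integers. The term with $m=1$ is divisible by $\ell$. For $m\ge2$, the first $m$ factors of the numerator include $\ell$, while the product of the last $m$ factors is divisible by $m!$. As $\ell$ is odd, these terms are also divisible by $\ell$. Thus $H_j(1)\equiv1\pmod\ell$, which proves the claim.

It follows that $c_\nu=0$ unless $\nu=(2,\dots,2)$. That coefficient vanishes by the choice of $c$, a contradiction. Hence $V=0$, and $\Phi\Psi\ge0$ gives $c\ge0$. ∎

*Proof of Theorem 2.1.* The case $y^0=0$ is trivial, so assume $y^0\neq0$. Fix $x_0\in\omega$ and $s_0=T/2$.

**Step 1. Choice of the adjoint state.** We seek $w$ satisfying (3) and (4) such that $\Phi(s)=S(s)w$ satisfies (5) and
$$
\langle y^0,S(T)w\rangle=-1. \tag{6}
$$
Near $\partial\omega$, take $w_0=d^2+c_4d^4+c_5d^5$, where $c_4$ and $c_5$ are smooth functions on $\partial\omega$. They can be chosen successively so that (3) holds. Extend $w_0$ to an element of $C_c^\infty(\Omega)$ that is positive in $\omega$. Then $w=w_0+g$ satisfies (3) and (4) for every $g\in C_c^\infty(\Omega\setminus\overline\omega)$.

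Conditions (5) and (6) prescribe finitely many linear functionals of $g$, so it suffices to check that these are linearly independent. A linear relation between them means that
$$
S(s_0)\big[\mu+cS(T-s_0)y^0\big]=0\quad\text{in }\Omega\setminus\overline\omega,
$$
where $\mu$ is a finite combination of derivatives of the Dirac mass at $x_0$. By spatial analyticity, this function vanishes in $\Omega$. Its eigenfunction expansion then gives $\mu=-cS(T-s_0)y^0\in L^2(\Omega)$. Hence $\mu=0$ and $c=0$. This produces $w\in C_c^\infty(\Omega)$.

In case (2), we replace $w$ by a finite sum of eigenfunctions. We use the elementary fact that a dense linear subspace meets every closed affine subspace of finite codimension in a dense subset of the latter. Choose $m$ so that $\mathcal X=D((-\Delta)^m)$ embeds in $C^6(\overline\Omega)$. Let $\mathcal V\subset\mathcal X$ be the closed subspace defined by (3), and let $\mathcal E$ be the space of finite sums of eigenfunctions.

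We claim that $\mathcal E\cap\mathcal V$ is dense in $\mathcal V$. If $N=1$, this holds because $\mathcal V$ has finite codimension. For concentric balls, let $P_\ell$ be the projection onto spherical harmonics of degree at most $\ell$. These projections preserve $\mathcal E$ and $\mathcal V$, and converge strongly to the identity in $\mathcal X$. Since $\mathcal V\cap P_\ell\mathcal X$ has finite codimension in $P_\ell\mathcal X$, the claim follows.

Condition (4) is open in $\mathcal V$, while (5) and (6) define a closed affine subspace of finite codimension in $\mathcal V$. Hence some $w\in\mathcal E$ satisfies (3)–(6).

In both cases, put $\varphi(t)=S(T-t)w$.

**Step 2. The final phase.** Take $Z$, $b$ and $\delta<T/2$ from Lemma 4.2, and set $T_1=T-\delta/2$. Using a cutoff in $\mathcal D_\gamma$, choose a positive $b_*\in C^\infty(\overline{Q_\omega})$ equal to $b(x,T-t)$ for $t\ge T_1$ and to $1$ for $t\le T-\delta$. In case (2), $b_*\in\mathcal D_\gamma$.

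The function $y_*(t)=-\chi_\omega Z(\cdot,T-t)$ takes values in $H^2\cap H_0^1(\Omega)$, and
$$
\partial_ty_*-\Delta y_*=\chi_\omega b_*\varphi\ \text{ in }\Omega\times(T_1,T),\qquad y_*(T)=0. \tag{7}
$$

**Step 3. Approaching the final phase.** Write $\mathcal Lu=\int_0^{T_1}S(T_1-t)\chi_\omega u(t)\,dt$, and consider the convex cone
$$
\mathcal K=\big\{\lambda S(T_1)y^0+\mathcal L(b_1\varphi)\ \big|\ \lambda>0,\ \ 0\le b_1\in C_c^\infty(\omega\times(0,T_1))\cap\mathcal D_\gamma\big\}.
$$
We claim that $\mathcal K$ is dense in $L^2(\Omega)$. Otherwise, some $\psi_1\ne0$ has a nonnegative inner product with every element of $\mathcal K$. For $\psi(t)=S(T_1-t)\psi_1$, this reads
$$
\lambda\langle y^0,\psi(0)\rangle+\int_0^{T_1}\!\!\int_\omega b_1\varphi\psi\,dx\,dt\ge0
$$
for all admissible $\lambda$ and $b_1$. Therefore $\langle y^0,\psi(0)\rangle\ge0$, and $\varphi\psi\ge0$ in $\omega\times(0,T_1)$. Lemma 4.3 gives $\psi=c\varphi$, and $c>0$ because $\psi_1\ne0$. This contradicts (6).

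**Step 4. Exact correction.** Choose a cylinder $B\times I\Subset\omega\times(T_1,T)$ on whose closure $\varphi>0$. By Step 3, we may choose $\lambda$ and $b_1$ so that
$$
z=\lambda S(T_1)y^0+\mathcal L\big((b_*+b_1)\varphi\big)-y_*(T_1)
$$
is arbitrarily small. Take it so small that the control $v$ of Lemma 4.1 satisfies $|v|\le b_*\varphi/2$ in $B\times I$. By (7), the control $(b_*+b_1)\varphi+v$ steers $\lambda y^0$ to zero. Define
$$
\beta=\frac{\lambda}{b_*+b_1+v/\varphi},
$$
where $v/\varphi$ is extended by zero outside $B\times I$. This weight is smooth and positive. In case (2) it belongs to $\mathcal D_\gamma$, since $\varphi$ is analytic in time. The control $\beta^{-1}\varphi$ steers $y^0$ to zero, so (2) holds with $\alpha=0$. ∎

## 5. Proof of Theorem 2.2

We approximate the weights by holomorphic ones, following the ideas of Beurling (see [6]) and Dyn'kin [2]. The state cannot be continued holomorphically past $T$ in this way, because $\varphi(T)$ is only in $L^2(\Omega)$. We handle this with the following variant of Watson's uniqueness theorem.

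For $r>0$ and $\eta\ge0$, put
$$
R(r,\eta)=\{s\in\mathbb C\mid0\le\operatorname{Re}s\le r,\ |\operatorname{Im}s|\le\eta\}.
$$
Below, $c$ and $C$ denote positive constants independent of $\eta$.

**Lemma 5.1.** *Let $r,c_0,\eta_0>0$ and $K(\eta)=\lfloor e^{c_0/\eta}\rfloor$. For $0\le\eta\le\eta_0$, let $f_\eta$ be smooth on $R(r,\eta)$ and, if $\eta>0$, holomorphic inside. Assume that*
$$
|f_\eta|\le1,\qquad |f_\eta^{(k)}|\le C^{k+1}(k!)^2\quad(k\ge0), \tag{8}
$$
$$
|f_\eta-f_{\eta'}|\le Ce^{-K(\eta)}\quad\text{on }R(r,\eta'),\qquad 0\le\eta'<\eta . \tag{9}
$$
*If all derivatives of $f_0$, including $f_0$ itself, vanish at $0$, then $f_0=0$ on $[0,\min(r/2,c_0/24)]$.*

*Proof.* Let $\eta>0$ be small and write $K=K(\eta)$. We begin with two inequalities.

First, let $D=\{|s-\zeta|\le2\delta,\ \operatorname{Re}s\ge0\}\subset R(r,\eta)$, where $\operatorname{Re}\zeta=0$. For $m\ge0$,
$$
|f_\eta|\le Ce^{-m}\text{ on }\zeta+[\delta,2\delta]\quad\Longrightarrow\quad |f_\eta|\le Ce^{-c\min(m,1/\delta)}\text{ on }D. \tag{10}
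$$
Indeed, by (8), the Taylor polynomial $P$ of degree $k-1$ at $\zeta$ satisfies $|f_\eta-P|\le C(Ck\delta)^k$ on $D$. Bernstein's growth inequality for polynomials gives $\sup_D|P|\le15^k\sup_{\zeta+[\delta,2\delta]}|P|$. Taking $k=\lfloor c\min(m,1/\delta)\rfloor$ with $c$ small proves (10).

Second, consider the half-disc $\{|s|<\eta,\ \operatorname{Re}s>0\}$. Its Poisson kernel at a point $i\tau$ of the diameter is
$$
\frac{\operatorname{Re}s}{\pi}\,\frac{(\eta^2-|s|^2)(\eta^2-\tau^2)}{|s-i\tau|^2\,|\eta^2+i\tau s|^2}.
$$
This is at least $c\eta^{-2}\operatorname{Re}s$ when $|s|\le3\eta/4$ and $|\tau|\le\eta/2$. Since $\log|f_\eta|$ is subharmonic and nonpositive,
$$
\log|f_\eta(s)|\le c\,\frac{\operatorname{Re}s}{\eta^2}\,I_\eta\quad\text{for }|s|\le\tfrac34\eta,\qquad I_\eta=\int_{-\eta/2}^{\eta/2}\log|f_\eta(i\tau)|\,d\tau . \tag{11}
$$

**Step 1.** Taylor's formula and (8) give $|f_0(s)|\le Ce^{-c/s}$. By (9), and by (10) with $\zeta=0$ and $\delta=|\tau|/2$,
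$$
|f_\eta(i\tau)|\le Ce^{-c\min(1/|\tau|,K)},\qquad 0<|\tau|\le\eta/2 .
$$
Hence $I_\eta\le C\eta-c\log(\eta K/2)\le-c/\eta$. Now (11) yields
$$
\log|f_\eta(s)|\le-c\eta^{-3}\operatorname{Re}s,\qquad |s|\le\tfrac34\eta .
$$

**Step 2.** Apply (10) with $\zeta=i\tau$, $\delta=\eta^{3/2}$ and $m=c\eta^{-3/2}$. We obtain
$$
|f_\eta(i\tau)|\le Ce^{-c\eta^{-3/2}},\qquad|\tau|\le\eta/2 .
$$
This holds for every small $\eta$. Using it with $\eta'=2|\tau|$ in place of $\eta$, and then (9), we find
$$
|f_\eta(i\tau)|\le Ce^{-c|\tau|^{-3/2}}+Ce^{-K},\qquad 0<|\tau|\le\eta/2 .
$$
Integration over $|\tau|\le K^{-2/3}$ gives $I_\eta\le-cK^{1/3}$. By (11), $\log|f_\eta|\le-cK^{1/3}$ on the disc $|s-\eta/2|\le\eta/8$.

**Step 3.** Apply the three circles theorem successively at the centres $\eta/2+j\eta/8$, with radii $\eta/8$, $\eta/4$ and $\eta/2$. Each application halves the exponent. Therefore
$$
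\log|f_\eta(s)|\le-cK^{1/3}2^{-8s/\eta},\qquad \eta\le s\le r/2 .
$$
For fixed $0<s\le \min(r/2,c_0/24)$, the right side tends to $-\infty$ as $\eta\to0$. By (9), $f_0(s)=0$. ∎

*Proof of Theorem 2.2.* Set
$$
Y(s)=y(T-s),\quad \Phi(s)=\varphi(T-s),\quad a(s)=\alpha(T-s),\quad b(s)=\chi_\omega/\beta(T-s).
$$
It suffices to show that $Y(0)=0$ in $O$ implies $Y=0$ in $O\times[0,s_1]$ for some $s_1>0$. Indeed, the same argument applies from any later time $s<T$ at which $Y$ vanishes in $O$, and continuity then gives the result on $[0,T]$.

**Step 1. Approximation of the weights.** Let $L$ be a common constant for $\alpha$ and $\beta$ in Definition 1.2. Put $c_0=1/(2e^2L)$ and $K=K(\eta)$. For small $\eta$,
$$
L\eta\log(e+k)\le e^{-2},\qquad 0\le k\le K+1 .
$$
On $R(T,\eta)$, define
$$
\tilde a_\eta(\sigma+i\tau)=\sum_{k=0}^Ka^{(k)}(\sigma)\frac{(i\tau)^k}{k!}.
$$
The $k$-th term has $L^\infty$-norm at most $Le^{-2k}$, and $\tilde a_\eta(\sigma+i\tau)=a(\sigma)+O(\eta)$. Moreover,
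$$
\bar\partial\tilde a_\eta=a^{(K+1)}(\sigma)\frac{(i\tau)^K}{2\,K!},\qquad\|\bar\partial\tilde a_\eta\|_{L^\infty}\le Ce^{-K}.
$$
Subtract from $\tilde a_\eta$ the Cauchy transform of $\bar\partial\tilde a_\eta$ over the rectangle. The resulting map $a_\eta$ is continuous on $R(T,\eta)$, holomorphic inside, and within $Ce^{-K}$ of $\tilde a_\eta$.

Apply the same construction to $\beta(T-\cdot)$. For small $\eta$, the real part of the approximant has a positive lower bound independent of $\eta$. Let $b_\eta$ be its reciprocal, extended by zero outside $\omega$. With $a_0=a$ and $b_0=b$, all these maps are bounded by one constant $M$. Summing the tails of the series gives
$$
\|a_\eta-a_{\eta'}\|_{L^\infty}+\|b_\eta-b_{\eta'}\|_{L^\infty}\le Ce^{-K(\eta)}\quad\text{on }R(T,\eta'),\quad0\le\eta'<\eta. \tag{12}
$$

**Step 2. Approximation of the solution.** Fix $r\in(0,T]$ with $4Mr\le1$, and let $\eta\le r$. On $R(r,\eta)$, consider
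$$
\begin{aligned}
\Phi_\eta(s)&=S(s)\Phi(0)-\int_0^sS(s-\sigma)a_\eta(\sigma)Y_\eta(\sigma)\,d\sigma,\\
Y_\eta(s)&=S(r-s)Y(r)+\int_s^rS(\sigma-s)b_\eta(\sigma)\Phi_\eta(\sigma)\,d\sigma ,
\end{aligned}
$$
with integration along straight segments. These segments lie in the rectangle and have length at most $2r$.

The operators $S(z)$ are contractions, strongly continuous for $\operatorname{Re}z\ge0$ and holomorphic for $\operatorname{Re}z>0$. The right sides thus define a contraction, of ratio at most $1/2$, on pairs of continuous $L^2(\Omega)$-valued maps that are holomorphic inside. The fixed points are uniformly bounded, and for $\eta=0$ the fixed point is $(\Phi,Y)$. Subtracting two such systems and using (12), we get
$$
\|Y_\eta-Y_{\eta'}\|\le Ce^{-K(\eta)}\quad\text{on }R(r,\eta'). \tag{13}
$$

**Step 3. Conclusion.** Since $b_\eta=0$ in $O$, we have $\partial_sY_\eta+\Delta Y_\eta=0$ in $O$ for real $s$. By the identity theorem, applied after pairing with test functions, this also holds for complex $s$. On each horizontal segment, $Y_\eta$ therefore solves the heat equation in $O$, with time variable $r-\operatorname{Re}s$.

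Fix a ball $B\Subset O$. Any solution $v$ of the heat equation in $O\times(0,r]$ satisfies the classical Gevrey estimate
$$
|\partial_t^kv(x,t)|\le C^{k+1}(k!)^2\sup_{0<t'\le r}\|v(t')\|_{L^2(O)},\qquad x\in B,\quad r/2\le t\le r .
$$
It follows from the local $L^2$–$L^\infty$ bound and from $k$ applications of the interior estimate $|v_t|\le C\rho^{-2}\sup|v|$ on parabolic cylinders of radius $\rho=c/k$.

Apply this estimate to $Y_\eta$ and, using (13), to $Y_\eta-Y_{\eta'}$. For $x\in B$ and a large constant $C_0$, the functions $f_\eta(s)=Y_\eta(x,s)/C_0$ satisfy (8) and (9) on $R(r/2,\eta)$. Since $Y(0)=0$ in $O$,
$$
C_0f_0^{(k)}(0)=(-\Delta)^kY(x,0)=0\qquad\text{for all }k\ge0 .
$$
Lemma 5.1 gives $Y=0$ in $B\times[0,s_1]$, with $s_1=\min(r/4,c_0/24)$. By spatial analyticity, $Y=0$ in $O\times[0,s_1]$. ∎
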